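# The Lipschitz constant of a random neural network jumps at the first gradient step

Claude

*Autonomous unpublished manuscript*

**Abstract.** At He initialization, a wide ReLU network of fixed depth on $\mathbb R^d$ has Lipschitz constant of order $\sqrt d$. We ask whether this bound survives the start of training, and show that it does not. If the biases start at zero, one gradient step with an arbitrarily small learning rate raises the Lipschitz constant to order $\sqrt N$, where $N$ is the width. For shallow networks we determine the effect of the step up to absolute constants, for arbitrary initial biases. For deep networks with Gaussian biases of scale $\sigma\ge0$, we bound the learned increment along entire training runs. At fixed depth the upper and lower bounds match, up to an additive term that vanishes as $N\to\infty$. For lazy training on fixed data, the increment has Lipschitz constant of order $\min\{\sqrt N,1/\sigma\}$. With frozen biases it stays bounded.

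## 1. Introduction

Neural networks can be very sensitive to small changes of their input [12]. In the worst case, this sensitivity is described by
$$\operatorname{Lip}(\Phi)=\sup_{x\ne y}\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|}.$$
Geuchen, Stöger, Telaar and Voigtlaender [7] proved that a random ReLU network $\Phi:\mathbb R^d\to\mathbb R$ of fixed depth and large width $N$ has Lipschitz constant of order $\sqrt d$, up to a logarithm. The product of the spectral norms only gives $\sqrt N$. Their upper bound allows arbitrary biases, and they point out that it only needs the output layer to be independent of the hidden layers.

This independence is lost as soon as training begins. *Does the bound survive the first gradient step?*

One might expect that it does when the step is small enough. However, take $\Phi(x)=\sum_ia_i\operatorname{ReLU}(W_ix+b_i)$ on $\mathbb R$, with $a_i\sim\mathcal N(0,1)$, $W_i\sim\mathcal N(0,2/N)$ and $b_i=0$. A gradient step on the biases that increases $\Phi(1)$ gives $b_i=\eta a_i\mathbb 1_{W_i>0}$. The right derivative at $0$ is then $\sum_i(a_i)_+(W_i)_+\asymp\sqrt N$, for every $\eta>0$.

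We determine the size of this effect, where it occurs, and what prevents it.

1. For shallow networks with arbitrary initial biases, the Lipschitz constant after one step of length $\varepsilon$ has order $\sqrt d+\sqrt N\,\mathcal M_b(\varepsilon)$. Here $\mathcal M_b$ is a maximal function of the empirical bias distribution at zero.
2. For deep networks with initial biases of scale $\sigma$, a nondegenerate training run of length $\varepsilon$ adds a function with Lipschitz constant of order $\sqrt N\,\varepsilon/(\sigma+\varepsilon)$. The required width is polynomial in the depth.
3. The jump takes place near the origin. Away from it, and everywhere if the biases are frozen, the input gradient changes essentially by $O(\varepsilon\sqrt N)$, with polynomial dependence on the depth. In lazy training [5] one has $\varepsilon\asymp N^{-1/2}$, so this bound is independent of the width.

Section 2 describes the model, Section 3 states the results, and Section 4 collects tools. Sections 5 and 6 prove the upper and lower bounds.

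### 1.1. Related Work

For zero biases, the exponential dependence on the depth $L$ in the upper bound of [7] is not needed [4]. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [6] obtained the sharp order $\sqrt{d\ln(eL)}$ in this case, together with bounds for nonzero biases. These results concern the untrained network.

The growth of the Lipschitz constant during training was studied mainly empirically in [10], and an average-case notion of stability in [16]. The closest worst-case bounds we know are those of Allen-Zhu, Li and Song [1] and Wu et al. [14]; see Remark 3.5.

Zero biases place all kinks of a shallow univariate network at the origin. Steinwart [11] and Holzmüller and Steinwart [8] showed that gradient descent may fail to move them away. The same degeneracy causes our lower bound. The shallow tangent kernel for zero initial biases was computed on the sphere in [3].

Our proofs borrow the limiting kernel from [9, 2], the control of products of layers and of sparse activation changes from [1], and Gaussian conditioning as used in [15]. The additional ingredient is that backpropagated vectors carry little mass on the neurons that are about to switch (Proposition 4.4). This property is strong enough to be propagated through training.

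### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball of $\mathbb R^N$, and $y_F$ for the restriction of $y$ to an index set $F$. We set $\Delta(y)=\operatorname{diag}(\mathbb 1_{y_i>0})$ and denote the standard normal density by $\varphi$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$ in theorems and proofs, are absolute.

The letter $P$ denotes a quantity $(2L)^C$ whose absolute exponent may change between occurrences. Hypotheses such as $\varepsilon\le1/P$ are understood with a sufficiently large exponent. The symbols $P_i,K_i$ denote fixed quantities between $1$ and $P$.

## 2. Background

A network with parameters $\theta=(W^\ell,b^\ell,a,b^L)_{0\le\ell<L}$, width $N$ and $L$ hidden layers is given by
$$h^0=x,\qquad u^\ell=W^\ell h^\ell+b^\ell,\qquad h^{\ell+1}=\operatorname{ReLU}(u^\ell),\qquad\Phi_\theta(x)=\langle a,h^L\rangle+b^L .$$
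We use the normalization of [7].

**Assumption 2.1.** Initially all weights are independent, with $W^\ell_{ij}\sim\mathcal N(0,2/N)$ and $a_i\sim\mathcal N(0,1)$.

For deep networks we also specify the biases.

**Assumption 2.2.** In addition, $b^L=0$ and $b^\ell=\sigma w^\ell$ for $\ell<L$. Here $\sigma\in[0,1]$, and the entries of the $w^\ell$ are further independent $\mathcal N(0,2/N)$ variables.

The usual zero initialization is $\sigma=0$. Backpropagation computes
$$D^\ell=\Delta(u^\ell),\qquad\beta^{L-1}=a,\qquad\delta^\ell=D^\ell\beta^\ell,\qquad\beta^{\ell-1}=(W^\ell)^T\delta^\ell .$$
The parameter gradient $\partial\Phi_\theta(x)$ has the components $\delta^\ell(h^\ell)^T$, $\delta^\ell$, $h^L$ and $1$, corresponding to $W^\ell$, $b^\ell$, $a$ and $b^L$.

**Definition 2.3.** A *run* is a sequence $\theta_0,\dots,\theta_T$ that starts at the initialization and satisfies
$$\theta_{t+1}=\theta_t+N^{-1/2}\sum_{j\in J_t}\alpha_j\,\partial\Phi_{\theta_t}(x_j).$$
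The $J_t$ are disjoint finite sets. The unit vectors $x_j$ and the real numbers $\alpha_j$ may depend on $\theta_0$ in any way. With *frozen* biases, the bias components of $\partial\Phi$ are omitted. We put $\kappa=0$ in that case and $\kappa=1$ otherwise. The *length* and *coherence* of the run are
$$\varepsilon=\sum_j|\alpha_j|>0,\qquad\gamma=\frac1{\varepsilon^2}\sum_{i,j}\alpha_i\alpha_j\,\frac2\pi\arcsin\langle x_i,x_j\rangle\in[0,1].$$
We abbreviate $\Phi_t=\Phi_{\theta_t}$.

This covers gradient descent and stochastic gradient descent with any differentiable loss. One step on one example has $\gamma=1$.

More generally, suppose the inputs come from $n$ pairwise nonparallel unit vectors. Let $\Lambda$ be the least eigenvalue of their matrix $(\frac2\pi\arcsin\langle x_i,x_j\rangle)$. Then $\Lambda>0$, because $\arcsin$ has positive odd Taylor coefficients and high entrywise powers of the Gram matrix tend to the identity. If each input only receives coefficients of one sign, then $\gamma\ge\Lambda/n$. This applies to a first step with any loss, and to any number of steps with the logistic loss.

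## 3. Main results

### 3.1. Shallow networks

For $b\in\mathbb R^N$ define
$$\mathcal M_b(\varepsilon)=\sup_{\rho\ge\varepsilon}\ \frac\varepsilon\rho\cdot\frac{\#\{i:\sqrt N|b_i|\le\rho\}}N .$$

**Theorem 3.1.** *Let $L=1$, $d\ge2$ and $N\ge d\ln(eN)$. Let the weights satisfy Assumption 2.1, and fix any $b^0=b\in\mathbb R^N$. Let $\Phi_\alpha$ result from one step with coefficient $\alpha$ on a fixed unit input, applied to the hidden layer $(W^0,b^0)$. Write $\varepsilon=|\alpha|$.*

1. *There is a random variable $Z$ with $\mathbb EZ\le C\sqrt d$ such that, simultaneously for all $\alpha$ with $0<\varepsilon\le\sqrt{d/N}$,*
$$c\sqrt N\,\mathcal M_b(\varepsilon)-Z\le\operatorname{Lip}(\Phi_\alpha)\le C\sqrt N\,\mathcal M_b(\varepsilon)+Z .$$
2. *For each such $\alpha$, we have $\mathbb E\operatorname{Lip}(\Phi_\alpha)\asymp\sqrt d+\sqrt N\,\mathcal M_b(\varepsilon)$.*

Random biases that are independent of the weights are covered by conditioning. If a fraction $p$ of the biases vanishes, then $\mathcal M_b(\varepsilon)\ge p$ for every $\varepsilon$. If all biases equal $\sigma/\sqrt N$, then $\mathcal M_b(\varepsilon)=\min\{1,\varepsilon/\sigma\}$.

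### 3.2. Deep networks

From now on, statements about general $L\ge1$ use Assumption 2.2 and $N\ge Pd\ln(eN)$. They all hold on one event $\mathcal G$ of probability at least $1-N^{-d}$, which does not depend on $\sigma$, the data or the run.

**Theorem 3.2.** *On $\mathcal G$ we have $\operatorname{Lip}(\Phi_0)\le P\sqrt{d\ln(eN)}$, and every run of length $\varepsilon\le1/P$ satisfies the following.*

1. *Put $\tau(x)=\varepsilon+\kappa\varepsilon/(\|x\|+\sigma)$. For almost every $x$ with $\tau(x)\le1/P$,*
$$\|\nabla\Phi_T(x)-\nabla\Phi_0(x)\|\le P\Big(\tau(x)\sqrt N+\frac{d\ln(eN)}{\sqrt N}\Big).$$
2. *We have $\operatorname{Lip}(\Phi_T)\le3\cdot5^L\sqrt N$ and*
$$\operatorname{Lip}(\Phi_T-\Phi_0)\le5^LP\,\frac{\varepsilon\sqrt N}{\sigma+\varepsilon}+P\,\frac{d\ln(eN)}{\sqrt N}.$$

The bound on $\Phi_0$ is a by-product, of the kind proved in [4, 6]. The next theorem shows that the main term in (2) is sharp at fixed depth.

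**Theorem 3.3.** *On $\mathcal G$, every run with trained biases and $\sigma+\varepsilon+d\ln(eN)/N\le\gamma^4/P$ satisfies*
$$\operatorname{Lip}(\Phi_T-\Phi_0)\ge\frac{\gamma^4}P\cdot\frac{\varepsilon\sqrt N}{\sigma+\varepsilon}.$$
*If moreover $\sigma\le\varepsilon$ and $N\ge P\gamma^{-8}d\ln(eN)$, then $\operatorname{Lip}(\Phi_T)\ge\gamma^4\sqrt N/P$.*

For $\sigma=0$ the lower bound does not depend on $\varepsilon$. Thus the Lipschitz constant is discontinuous in the learning rate at zero. The two theorems also describe least-squares training at all times.

**Corollary 3.4.** *Let $x_1,\dots,x_n$ be pairwise nonparallel unit vectors, and let $Q=(2Ln/\Lambda)^C$ with $C$ sufficiently large. Run gradient descent with learning rate $\eta$ on $\frac12\|r\|^2$, where $r=(\Phi(x_j)-y_j)_{j\le n}$. Assume*
$$N\ge Qd\ln(eN),\qquad\sigma\le1/Q,\qquad0<\eta\le1/(QN),\qquad0<\|r_0\|\le\sqrt N/Q,$$
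*and put $p_t=\min\{\eta Nt,1\}\|r_0\|$. On $\mathcal G$ we have $r_t\to0$, and the following hold for every $t\ge1$.*

1. *With trained biases,*
$$\frac1Q\min\Big\{\sqrt N,\frac{p_t}\sigma\Big\}\le\operatorname{Lip}(\Phi_t-\Phi_0)\le5^LQ\min\Big\{\sqrt N,\frac{p_t}\sigma\Big\}+Q\frac{d\ln(eN)}{\sqrt N}.$$
*The factor $5^L$ can be omitted if $\sigma\ge Qp_t/\sqrt N$.*
2. *With frozen biases, $\operatorname{Lip}(\Phi_t-\Phi_0)\le Q\big(p_t+d\ln(eN)/\sqrt N\big)$.*

**Remark 3.5.** For bias-free networks near initialization, [14] bounds the input gradient near a given point by $O(\sqrt{NL})$. The stability theory of [1] bounds the relative change of the backpropagated gradients by $\varepsilon^{1/3}$, up to logarithms and powers of $L$. For $\varepsilon\asymp N^{-1/2}$, this allows the input gradient to change by $N^{1/3}$. Both results concern arbitrary small perturbations of the weights. For perturbations produced by gradient steps, Theorem 3.2(1) is linear in $\varepsilon$, has no logarithm in its main term, and is uniform over the input space.

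**Remark 3.6.** We do not determine the sharp dependence on the depth. In particular, for $\sigma=0$ and $\gamma=1$ our bounds place the Lipschitz constant between $\sqrt N/P$ and $3\cdot5^L\sqrt N$.

## 4. Technical preliminaries

### 4.1. Gradients and shallow networks

For every network, $\nabla\Phi_\theta(x)=\beta^{-1}=(W^0)^T\delta^0$ for almost every $x$. The Lipschitz constant of a Lipschitz function is the essential supremum of the norm of its gradient. See [7, Propositions 4.1 and 4.2] for these facts. Suprema over inputs are universally measurable, as in [7, Appendix B]. Standard Gaussian and Bernstein estimates are taken from [13].

**Proposition 4.1** ([7, Propositions 5.4 and 4.8]).

1. *If $V\in\mathbb R^{N\times k}$ is fixed and $g$ is standard Gaussian, then $\mathbb E\sup_x\|g^T\Delta(Vx)V\|\le C\sqrt k\,\|V\|$.*
2. *Every shallow network satisfies $\operatorname{Lip}(\Phi)\ge\frac12\|a^TW^0\|$.*

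### 4.2. The limiting kernel

Let $g,g'$ be standard normal variables with correlation $\rho$. Recall the arc-cosine kernels
$$f_0(\rho)=2\,\mathbb P(g>0,g'>0)=\tfrac12+\tfrac1\pi\arcsin\rho,\qquad f_1(\rho)=2\,\mathbb E[g_+g'_+]=\tfrac1\pi+\int_0^\rho f_0 .$$
Put $\psi_\ell=\frac12\prod_{i=\ell}^{L-1}f_0\circ f_1^{\circ i}$ and $\psi=\sum_{\ell<L}\psi_\ell$, where $f_1^{\circ i}$ is the $i$-th iterate.

**Lemma 4.2.** *Each $\psi_\ell$ is $\frac12$-Hölder on $[-1,1]$ with constant $P$. The functions $\psi_\ell$ and $\psi_0-f_0/P$ are given there by power series with nonnegative coefficients.*

The proof is in Appendix A. By the Schur product theorem, applying such a series entrywise to a Gram matrix of unit vectors gives a positive semidefinite matrix.

### 4.3. Spread vectors

Fix a large absolute constant $C_0$ and set
$$\zeta=\sqrt{C_0\,d\ln(eN)/N}.$$
The width assumption says that $\zeta\le1/P$. We call $y\in\mathbb R^N$ *$A$-spread with respect to* $u\in\mathbb R^N$ if
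$$\|y_F\|\le A\big(\|u_F\|^{1/3}+\zeta\big)\qquad\text{for every }F\subseteq\{1,\dots,N\}.$$
The least such $A$ is a norm in $y$. It is monotone in each $|y_i|$ and is at most $\|y\|/\zeta$.

**Lemma 4.3.** *Let $\xi$ be standard Gaussian in $\mathbb R^N$. Let $g$ be either an independent standard Gaussian vector or $(1,\dots,1)$. With probability at least $1-2e^{-\zeta^2N}$, the vector $g/\sqrt N$ is $5$-spread with respect to $\xi/\sqrt N$.*

*Proof.* For $s>0$, the variable $Y_i=(g_i^2-\xi_i^2/s^2)_+$ vanishes unless $|\xi_i|<s|g_i|$. Hence
$$\mathbb Ee^{Y_i/4}\le1+s\,\mathbb E\big[|g_i|e^{g_i^2/4}\big]\le1+2s,$$
and $\sum_iY_i\le12sN$ except with probability $e^{-sN}$. Take a union bound over $s=2^k\zeta^2$, $k\ge0$. Given $F$, let $v=\max\{\zeta^2,(\|\xi_F\|^2/N)^{1/3}\}$ and choose such an $s$ in $[v,2v)$. Then $\|g_F\|^2/N\le v^3/s^2+12s\le25v$. ∎

### 4.4. The network at initialization

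Dividing the input and all biases by $s>0$ divides $u^\ell$ and $h^\ell$ by $s$. It leaves $D^\ell,\beta^\ell,\delta^\ell$ unchanged. We call this operation *rescaling by $s$*.

It therefore suffices to study points $X=(x,\sigma)\in\mathbb S^d$. The argument $X$ will refer to the initial weights, the biases $\sigma w^\ell$ and the input $x$. With $\hat W^\ell=(W^\ell\,|\,w^\ell)$ and $\hat h^\ell=(h^\ell,\sigma)$, we have $u^\ell=\hat W^\ell\hat h^\ell$. Define
$$M^{\ell,k}=W^\ell D^{\ell-1}W^{\ell-1}\cdots D^{k+1}W^{k+1}\qquad(-1\le k<\ell<L).$$
Also set $\bar M^{\ell,k}=M^{\ell,k}D^k$ for $0\le k<\ell$, and $\bar M^{\ell,\ell}=I$.

Fix a $\zeta^3$-net $\mathcal X$ of $\mathbb S^d$ that contains a $\zeta^3$-net $\mathcal X_0$ of $\mathbb S^{d-1}\times\{0\}$. Fix also a $\frac12$-net $\mathcal Z$ of $\mathbb S^{d-1}$. We choose them with at most $(eN)^{Cd}$ points.

**Proposition 4.4.** *There are an integer $m\ge N/P$ and an event $\mathcal G$ of probability at least $1-N^{-d}$ on which $\|\hat W^\ell\|\le4$ and $\|a\|\le2\sqrt N$. On $\mathcal G$ the following also hold, for all $X,X'\in\mathcal X$, all $z\in\mathcal Z$ and all layers.*

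* **(G1)** $2^{-1/2}\le\|\hat h^\ell(X)\|\le P$, $\ \|M^{\ell,k}(X)\|\le P$ *and* $\|\beta^{-1}(X)\|\le P\zeta\sqrt N$.
* **(G2)** *For $k\ge0$, every submatrix of $M^{\ell,k}(X)$ with at most $m$ rows and $m$ columns has norm at most $1/(2L)$.*
* **(G3)** *The following vectors are $P$-spread with respect to $u^\ell(X)$:*
$$\frac{(1,\dots,1)}{\sqrt N},\qquad M^{\ell,-1}(X)z,\qquad\frac{\beta^\ell(X')}{\sqrt N},\qquad\frac{\bar M^{\ell,k}(X)\,\delta^k(X')}{\sqrt N}\quad(0\le k\le\ell).$$
* **(G4)** *If $X,X'\in\mathcal X_0$, then $|N^{-1}\langle\delta^\ell(X),\delta^\ell(X')\rangle-\psi_\ell(\langle X,X'\rangle)|\le P\sqrt\zeta$.*

The proof is in Appendix A. By (G1), all $\beta^\ell(X)$ and $\delta^\ell(X)$ have norm at most $P\sqrt N$.

## 5. Proof of the upper bound

### 5.1. The shallow case

By rotation invariance we may take the training input to be $e_1$. Write the rows of $W^0$ as $\sqrt{2/N}\,g_i$, and put $B_i=\sqrt Nb_i$ and $\chi_i=\mathbb 1_{\sqrt2g_{i1}+B_i>0}$. The step adds $\alpha a_i\chi_i/\sqrt N$ to both $W^0_{i1}$ and $b_i$. Define
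$$G(x,s)=\sqrt{2/N}\sum_ia_ig_i\,\mathbb 1_{\sqrt2\langle g_i,x\rangle+B_i+sa_i\chi_i>0},\qquad\bar G(x,s)=\mathbb EG(x,s).$$
In Sections 5.1 and 6.1, $x_1$ denotes the first coordinate of $x$.

**Lemma 5.1.** *There is $Z_0$ with $\mathbb EZ_0\le C\sqrt d$ such that, for all $|\alpha|\le\sqrt{d/N}$ and almost every $x$,*
$$\big\|\nabla\Phi_\alpha(x)-\bar G\big(x,\alpha(1+x_1)\big)\big\|\le Z_0 .$$

*Proof.* The gradient differs from $G(x,\alpha(1+x_1))$ by at most $\varepsilon\|a\|^2/\sqrt N\le\sqrt d\,\|a\|^2/N$. It remains to bound $\sup_{x,s}\|G-\bar G\|$.

Let $A=\operatorname{diag}(a)W^0$, and let $U$ have the rows $(\sqrt2g_i,B_i,a_i\chi_i)$. The summands of $G$ are independent. Symmetrization with an independent standard Gaussian vector $g$ therefore gives
$$\mathbb E\sup_{x,s}\|G-\bar G\|\le C\,\mathbb E\sup_{y\in\mathbb R^{d+2}}\|g^T\Delta(Uy)A\|.$$
Apply Proposition 4.1(1) to $V=(A\,|\,tU)$ with inputs $(0,y)$, and let $t\downarrow0$. This bounds the right side by $C\sqrt d\,\mathbb E\|A\|$. By Chevet's inequality and $N\ge d\ln(eN)$,
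$$\mathbb E\|A\|\le CN^{-1/2}\,\mathbb E\big(\|a\|+\sqrt d\,\|a\|_\infty\big)\le C.\qquad∎$$

For $s\neq0$ we have $\mathbb E[a_i\mathbb 1_{v+sa_i>0}]=\operatorname{sgn}(s)\varphi(v/s)$. Hence $\bar G(x,0)=0$, and otherwise
$$\bar G(x,s)=\operatorname{sgn}(s)\sqrt{2/N}\sum_i\mathbb E\Big[\chi_ig_i\,\varphi\Big(\frac{\sqrt2\langle g_i,x\rangle+B_i}s\Big)\Big].\tag{5.1}$$
For a standard normal $\xi$, convolution of Gaussian densities gives
$$\mathbb E\,\varphi\Big(\frac{\rho\xi+B}s\Big)=\frac{|s|}r\,\varphi\Big(\frac Br\Big),\qquad r=\sqrt{\rho^2+s^2}.\tag{5.2}$$

*Proof of the upper bounds in Theorem 3.1.* Let $s=\alpha(1+x_1)\ne0$. Test (5.1) against a unit vector, take absolute values, and integrate out the component of $g_i$ orthogonal to $x$. Since $(1+|t|)\varphi(t)\le C\varphi(t/2)$, we get
$$\|\bar G(x,s)\|\le\frac C{\sqrt N}\sum_i\mathbb E\,\varphi\Big(\frac{2\sqrt2\|x\|\xi+B_i}s\Big).$$
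If $\|x\|\ge1$, then $|s|\le2\varepsilon\|x\|$, and (5.2) bounds this by $C\varepsilon\sqrt N\le C\sqrt d$.

If $\|x\|<1$, then $|s|\le2\varepsilon$, and the right side is increasing in $|s|$. So, for some $r\ge2\varepsilon$, it is at most
$$\frac{C\varepsilon}{r\sqrt N}\sum_i\varphi(B_i/r)\le\frac{C\varepsilon}{r\sqrt N}\sum_{k\ge1}\varphi(k-1)\,\#\{i:|B_i|\le kr\}\le C\sqrt N\,\mathcal M_b(\varepsilon).$$
Lemma 5.1 now gives the claim with $Z=Z_0+C\sqrt d$. ∎

### 5.2. The deep case

We work on $\mathcal G$, so that everything below is deterministic. Let $\mathcal K^\ell$ be the convex hull of the vectors $\pm\delta^\ell(X')/\sqrt N$ with $X'\in\mathcal X$, and put
$$\mathcal U^\ell_\lambda=\lambda^2\mathcal K^\ell+\lambda^3\mathbb B .$$
We call a pair $(\tilde\theta,\tilde x)$ *$\lambda$-close* to $X=(x,\bar\sigma)\in\mathcal X$ if
$$\|\tilde x-x\|\le\lambda^3,\qquad\|\tilde a-a\|\le\lambda^2\sqrt N,\qquad\tilde b^\ell-\bar\sigma w^\ell\in\mathcal U^\ell_\lambda,\qquad(\tilde W^\ell-W^\ell)q\in\mathcal U^\ell_\lambda$$
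for all $\ell<L$ and all unit vectors $q$. Thus perturbations may have size $\lambda^2$ along backpropagated vectors, and size $\lambda^3$ in any direction.

**Proposition 5.2.** *Let $\zeta\le\lambda\le1/P$, and let $(\tilde\theta,\tilde x)$ be $\lambda$-close to $X$. Mark the quantities belonging to $(\tilde\theta,\tilde x)$ with a tilde. Then*
$$\|\tilde h^\ell-h^\ell(X)\|\le P\lambda^2,\qquad\|\tilde\delta^\ell-\delta^\ell(X)\|\le P\lambda\sqrt N,\qquad\|\tilde\beta^{-1}-\beta^{-1}(X)\|\le P\lambda^2\sqrt N .$$

*Proof.* We omit the argument $X$.

*Forward pass.* Let $v^\ell=\tilde u^\ell-u^\ell$, and let $F_\ell$ be the set of neurons at which $\tilde D^\ell$ and $D^\ell$ differ. On $F_\ell$, both $|u^\ell_i|$ and $|\tilde u^\ell_i|$ are at most $|v^\ell_i|$. Put
$$r^\ell=(\tilde D^\ell-D^\ell)\tilde u^\ell,\qquad\nu^\ell=(\tilde W^\ell-W^\ell)\tilde h^\ell+\tilde b^\ell-\bar\sigma w^\ell .$$
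Then $r^\ell$ is supported on $F_\ell$ and $\|r^\ell\|\le\|v^\ell_{F_\ell}\|$. Unrolling $v^{\ell+1}=W^{\ell+1}(D^\ell v^\ell+r^\ell)+\nu^{\ell+1}$ gives
$$v^\ell=M^{\ell,-1}(\tilde x-x)+\sum_{k\le\ell}\bar M^{\ell,k}\nu^k+\sum_{k<\ell}M^{\ell,k}r^k.\tag{5.3}$$
We prove by induction, with $K_1$ chosen below, that
$$\|v^\ell\|\le1,\qquad|F_\ell|\le m,\qquad\|v^\ell_{F_\ell}\|\le(K_1\lambda)^3 .$$

Assume this for all earlier layers. Then $\|\tilde h^k\|\le P$, and hence $\nu^k\in P\,\mathcal U^k_\lambda$, for $k\le\ell$. We may assume $K_1^3\lambda\le1$, so (5.3) and (G1) give $\|v^\ell\|\le P\lambda^2\le1$. By (G3) for the constant vector,
$$\sqrt{|F_\ell|/N}\le P\big(\|v^\ell\|^{1/3}+\zeta\big)\le P\lambda^{2/3}.$$
Thus $|F_\ell|\le m$.

Now put $f=\|v^\ell_{F_\ell}\|^{1/3}\ge\|u^\ell_{F_\ell}\|^{1/3}$ and restrict (5.3) to $F_\ell$. Use (G3) and convexity for the first sum, and (G2) for the second. This gives
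$$f^3\le P_1\lambda^2(f+\lambda)+\tfrac12(K_1\lambda)^3,$$
where $P_1$ does not depend on $K_1$. Take $K_1=2\sqrt{P_1}$. If $f>K_1\lambda$, the inequality implies $f^3/2<2P_1\lambda^2f$, that is, $f<K_1\lambda$. This contradiction completes the induction. The first claim follows from $\|\tilde h^{\ell+1}-h^{\ell+1}\|\le\|v^\ell\|$.

Since $\|u^\ell_{F_\ell}\|^{1/3}\le K_1\lambda$, property (G3) also yields
$$\|\beta^\ell_{F_\ell}\|\le P\lambda\sqrt N,\qquad\|(M^{\ell,-1}z)_{F_\ell}\|\le P\lambda\quad(z\in\mathcal Z).\tag{5.4}$$

*Backward pass.* Let $e^\ell=(\tilde D^\ell-D^\ell)\tilde\beta^\ell$, which is supported on $F_\ell$. Then $\tilde\delta^\ell-\delta^\ell=D^\ell(\tilde\beta^\ell-\beta^\ell)+e^\ell$ and
$$\tilde\beta^{\ell-1}-\beta^{\ell-1}=(W^\ell)^T(\tilde\delta^\ell-\delta^\ell)+(\tilde W^\ell-W^\ell)^T\tilde\delta^\ell .$$
Note that $\|\tilde W^\ell-W^\ell\|\le P\lambda^2$. If $\|\tilde\beta^\ell-\beta^\ell\|\le\sqrt N$ for all $\ell>k$, unrolling therefore gives
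$$\tilde\beta^k-\beta^k=\sum_{\ell>k}(M^{\ell,k})^Te^\ell+O(P\lambda^2\sqrt N).\tag{5.5}$$
Suppose also that $\|e^\ell\|\le K_2\lambda\sqrt N$ for all $\ell>k\ge0$. By (5.4), (5.5) and (G2),
$$\|e^k\|=\|\tilde\beta^k_{F_k}\|\le(P_2+K_2/2)\lambda\sqrt N,$$
with $P_2$ independent of $K_2$. Take $K_2=2P_2$. Moreover, (5.5) gives $\|\tilde\beta^k-\beta^k\|\le P\lambda\sqrt N\le\sqrt N$. Both suppositions thus hold in every layer, by downward induction. The second claim follows.

Finally, for $z\in\mathcal Z$, (5.4) gives
$$|\langle M^{\ell,-1}z,e^\ell\rangle|\le\|(M^{\ell,-1}z)_{F_\ell}\|\,\|e^\ell\|\le P\lambda^2\sqrt N .$$
Together with (5.5) for $k=-1$, this proves the third claim. ∎

We next show that training only produces perturbations of this kind.

**Proposition 5.3.** *For every run of length $\varepsilon\le1/P$ and every $t\le T$, the following hold.*

1. *The norms $\|W_t^\ell-W^\ell\|$, $\|b_t^\ell-b^\ell\|$ and $\|a_t-a\|$ are at most $P\varepsilon$.*
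2. *Let $x\ne0$ and $s=\|(x,\sigma)\|$, and let $X\in\mathcal X$ be nearest to $(x,\sigma)/s$. After rescaling by $s$, the pair $(\theta_t,x)$ is $P(\sqrt{\tau(x)}+\zeta)$-close to $X$.*

*Proof.* Let $\omega=K_3(\sqrt\varepsilon+\zeta)\le1$, with $K_3$ chosen below. By (G1), fix $P_3\ge\sqrt2(\|h^\ell(X)\|+1)$ for all $\ell$ and $X$. We claim that at every time $t$,
$$\|h^\ell_t(x)\|\le P_3\quad\text{and}\quad\delta_t^\ell(x)/\sqrt N\in\mathcal K^\ell+\omega\mathbb B\qquad\text{for all unit }x.\tag{5.6}$$

Assume this at all times before $t$, which is vacuous for $t=0$. Summing the updates gives $\|a_t-a\|\le P_3\varepsilon$ and, for unit $q$,
$$(W_t^\ell-W^\ell)q\in P_3\varepsilon(\mathcal K^\ell+\omega\mathbb B),\qquad b^\ell_t-b^\ell\in\kappa\varepsilon(\mathcal K^\ell+\omega\mathbb B).$$
This implies (1).

Let $x\ne0$ and $\tau=\tau(x)$. Then $\varepsilon\le\tau$, $\ \kappa\varepsilon/s\le\sqrt2\tau$ and $\tau\omega\le K_3(\sqrt\tau+\zeta)^3$. Passing to the net changes the rescaled input by at most $\zeta^3$, and each bias vector by at most $4\zeta^3$. So the rescaled pair is $\lambda$-close to $X$ with
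$$\lambda=PK_3^{1/3}(\sqrt\tau+\zeta),$$
where $P$ does not depend on $K_3$.

For unit $x$ we have $\tau\le2\varepsilon$ and $s\le\sqrt2$. Proposition 5.2 then gives $\|h^\ell_t(x)\|\le P_3$ and
$$\|\delta^\ell_t(x)-\delta^\ell(X)\|/\sqrt N\le P_4K_3^{1/3}(\sqrt\varepsilon+\zeta),$$
with $P_4$ independent of $K_3$. For $K_3=P_4^{3/2}$, the right side equals $\omega$. This proves (5.6) at time $t$, and with it (2). ∎

*Proof of Theorem 3.2.* For $x\ne0$, the rescaled pair $(\theta_0,x)$ is $2\zeta$-close to its nearest net point $X$. Proposition 5.2 and (G1) give $\operatorname{Lip}(\Phi_0)\le P\zeta\sqrt N$.

By Propositions 5.2 and 5.3, both $\nabla\Phi_T(x)$ and $\nabla\Phi_0(x)$ lie within $P(\tau(x)+\zeta^2)\sqrt N$ of $\beta^{-1}(X)$, for almost every $x$ with $\tau(x)\le1/P$. This is (1).

Next, $\|W_t^\ell\|\le5$ and $\|a_t\|\le3\sqrt N$, so $\operatorname{Lip}(\Phi_t)\le3\cdot5^L\sqrt N$ for all $t$. If $\sigma\ge P\varepsilon$, then $\tau\le2\varepsilon/\sigma$ everywhere, and (2) follows from (1), even without the factor $5^L$. Otherwise $\varepsilon/(\sigma+\varepsilon)\ge1/P$, and (2) follows from the product bound. ∎

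## 6. Proof of the lower bound

### 6.1. The shallow case

*Proof of the lower bounds in Theorem 3.1.* Take $x=\rho e_2/\sqrt2$ with $\varepsilon\le\rho\le1$, and let $r=\sqrt{\rho^2+\varepsilon^2}\in[\rho,\sqrt2\rho]$. The variables $g_{i1},g_{i2}$ are independent, and $\mathbb E[\chi_ig_{i1}]=\varphi(B_i/\sqrt2)$. So (5.1) and (5.2) give
$$|\langle\bar G(x,\alpha),e_1\rangle|=\sqrt{\frac2N}\,\frac\varepsilon r\sum_i\varphi\Big(\frac{B_i}{\sqrt2}\Big)\varphi\Big(\frac{B_i}r\Big)\ge\frac{c\,\varepsilon}{\rho\sqrt N}\,\#\{i:|B_i|\le\rho\}.$$
The function $\bar G$ is continuous where $s\ne0$. By Lemma 5.1, $\operatorname{Lip}(\Phi_\alpha)+Z_0$ is therefore at least the right side. The values $\rho>1$ contribute at most $\varepsilon\sqrt N\le\sqrt d$ to $\sqrt N\mathcal M_b(\varepsilon)$. This proves (1).

The step leaves the last $d-1$ columns of $W^0$ unchanged. Proposition 4.1(2) thus gives $\mathbb E\operatorname{Lip}(\Phi_\alpha)\ge c\sqrt d$. A suitable convex combination of this bound and the expectation of (1) proves (2). ∎

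### 6.2. The deep case

For zero biases, the bias gradient at $Rx$ does not depend on $R>0$. Training therefore changes the difference between the values at $Rx$ and $-Rx$ by a fixed amount, until $R$ is as small as $\sigma+\varepsilon$. The next lemma makes this quantitative.

**Lemma 6.1.** *Let $0<R\le1$ and $\mu=((\sigma+\varepsilon)/R)^{1/3}+\sqrt\zeta\le1/P$. Let $\theta,\theta'$ lie in the convex hull of a run of length $\varepsilon$. Let $x,x'$ be unit vectors, and let $X\in\mathcal X_0$ be nearest to $(x,0)$. Then*
$$\|\delta^\ell_\theta(Rx)-\delta^\ell(X)\|\le P\mu\sqrt N,\qquad\|h^\ell_\theta(Rx)/R-h^\ell(X)\|\le P\mu,$$
$$\big|N^{-1}\langle\delta^\ell_\theta(Rx),\delta^\ell_{\theta'}(x')\rangle-\psi_\ell(\langle x,x'\rangle)\big|\le P\mu .$$

*Proof.* By Proposition 5.3(1), the weights of $\theta$ are within $P\varepsilon$ of the initial ones, and its hidden biases have norm at most $P(\sigma+\varepsilon)$. After rescaling by $R$, the pair $(\theta,Rx)$ is therefore $P\mu$-close to $X$. Proposition 5.2 gives the first two bounds. Applying the first one also to $(\theta',x')$ with $R=1$, we obtain the third from (G4) and Lemma 4.2. ∎

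Along a segment in parameter space, each preactivation $u$ is a Lipschitz function, and $(u_+)'=\mathbb 1_{u>0}u'$ almost everywhere. Hence, for every input $y$,
$$\Phi_{\theta'}(y)-\Phi_\theta(y)=\int_0^1\langle\partial\Phi_{\theta+s(\theta'-\theta)}(y),\theta'-\theta\rangle\,ds.\tag{6.1}$$

*Proof of Theorem 3.3.* Let $\Psi=\Phi_T-\Phi_0$ and $\rho_{ij}=\langle x_i,x_j\rangle$. The inner product of two parameter gradients is
$$\sum_{\ell<L}\langle\delta^\ell,\tilde\delta^\ell\rangle\big(1+\langle h^\ell,\tilde h^\ell\rangle\big)+\langle h^L,\tilde h^L\rangle+1 .$$
By Lemma 6.1, $\|h_\theta^\ell(\pm Rx_i)\|\le PR$, and so
$$\langle\partial\Phi_\theta(\pm Rx_i),\partial\Phi_{\theta'}(x_j)\rangle=N\psi(\pm\rho_{ij})+1+O\big(P(\mu+R)N\big).$$
Insert the sum of the updates for $\theta_T-\theta_0$ into (6.1). This gives
$$\sum_i\alpha_i\big(\Psi(Rx_i)-\Psi(-Rx_i)\big)=\sqrt N\sum_{i,j}\alpha_i\alpha_j\big(\psi(\rho_{ij})-\psi(-\rho_{ij})\big)+O\big(P(\mu+R)\varepsilon^2\sqrt N\big).$$
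The left side is at most $2R\varepsilon\operatorname{Lip}(\Psi)$. By Lemma 4.2, the function $\psi(\rho)-\psi(-\rho)-P^{-1}\frac2\pi\arcsin\rho$ has nonnegative coefficients. So the double sum is at least $\gamma\varepsilon^2/P$. Consequently there is $P_5$ such that, whenever $R\le1$ and $\mu\le1/P_5$,
$$2R\operatorname{Lip}(\Psi)\ge\big(\gamma/P_5-P_5(\mu+R)\big)\,\varepsilon\sqrt N .$$

Put $\vartheta=\gamma/(6P_5^2)$ and $R=(\sigma+\varepsilon)/\vartheta^3$. The hypothesis gives $\sigma+\varepsilon+\zeta^2\le\vartheta^4$, so that $R\le\vartheta$ and $\mu\le2\vartheta$. We conclude that
$$\operatorname{Lip}(\Psi)\ge\frac{\gamma\vartheta^3}{4P_5}\cdot\frac{\varepsilon\sqrt N}{\sigma+\varepsilon}.$$
The last assertion follows by subtracting the bound on $\operatorname{Lip}(\Phi_0)$ from Theorem 3.2. ∎

## Appendix A. Postponed proofs for the preliminary results

*Proof of Lemma 4.2.* The functions $f_0,f_1$ take values in $[0,1]$ and have nonnegative Taylor coefficients that sum to $1$. Moreover, $f_1$ is $1$-Lipschitz and $f_0$ is $\frac12$-Hölder. This gives the claims about $\psi_\ell$.

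For the claim about $\psi_0-f_0/P$, it suffices to show $\prod_{i=1}^{L-1}f_0(1-t_i)\ge1/P$, where $t_i=1-f_1^{\circ i}(0)$. On $[0,1]$ we have $e^{-\sqrt s}\le f_0(1-s)\le1-c\sqrt s$. Hence
$$t_{i+1}=\int_0^{t_i}f_0(1-s)\,ds\le t_i\big(1-c\sqrt{t_i}\big).$$
It follows that $t_{i+1}^{-1/2}\ge t_i^{-1/2}+c$, so $\sqrt{t_i}\le C/i$. The product is at least $\exp(-C\sum_{i<L}1/i)\ge1/P$. ∎

*Proof of Proposition 4.4.* Each estimate below fails with probability at most $CLe^{-c\zeta^2N}$, and there are at most $(eN)^{Cd}$ of them. A large $C_0$ therefore gives the stated probability. Conditional estimates are made with their random scale factors, which are then bounded by the earlier estimates. The bounds on $\|\hat W^\ell\|$ and $\|a\|$ are standard.

*Step 1: (G1) and (G2).* This step follows [1]. Let $q$ be determined by the layers before $\ell$, and suppose $\hat h^\ell\ne0$. Conditionally on these layers, $\|D^\ell\hat W^\ell q\|^2$ is a sum of $N$ independent subexponential variables. By symmetry its mean is $\|q\|^2$. Bernstein's inequality places it within a factor $1\pm1/(2L)$ of this mean, except with probability $2e^{-cN/L^2}$. Taking $q=\hat h^\ell$ and using $\|\hat h^{\ell+1}\|^2=\|D^\ell\hat W^\ell\hat h^\ell\|^2+\sigma^2$, we get $\frac12\le\|\hat h^\ell\|^2\le2(L+1)$.

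Now fix unit vectors $q,q'$. The same estimate bounds the norm of $D^{\ell-1}W^{\ell-1}\cdots D^{k+1}W^{k+1}q$ by $2$, and $W^\ell$ is independent of this vector. Thus, except with probability $CLe^{-cN/L^2}$,
$$\|M^{\ell,k}q\|\le8,\qquad|\langle q',M^{\ell,k}q\rangle|\le1/(4L).$$
Let $m=\lfloor c'N/L^3\rfloor\ge d$. Choose a $\frac14$-net of the unit sphere on each set of $m$ coordinates. Together these nets have at most $(9eN/m)^m$ points, so for small $c'$ a union bound over pairs applies. It proves (G2), and bounds the norm of any $m$ columns of $M^{\ell,k}$ by $C$. Splitting the columns into blocks gives $\|M^{\ell,k}\|\le P$.

Finally, $\langle\beta^{-1},z\rangle=\langle a,D^{L-1}M^{L-1,-1}z\rangle$ is conditionally Gaussian with variance at most $P$. It is therefore $O(P\zeta\sqrt N)$ for all $z\in\mathcal Z$, which completes (G1).

*Step 2: forward vectors.* Write $u^\ell(X)=\sqrt{2/N}\,\|\hat h^\ell(X)\|\,\xi^\ell$, where $\xi^\ell$ is standard Gaussian and independent of the earlier layers. By (G1), $\|\xi^\ell_F\|/\sqrt N\le\|u^\ell(X)_F\|$. It thus suffices to show that the vectors in (G3) are $P$-spread with respect to $\xi^\ell/\sqrt N$. We simply call such vectors *spread*.

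The constant vector is spread by Lemma 4.3. So is $\xi^\ell/\sqrt N$, because its norm is at most $3$. If $q$ is determined by the earlier layers and $\|q\|\le P$, then
$$\hat W^\ell q=\sqrt{2/N}\,(c_1\xi^\ell+c_2g),\qquad|c_1|,|c_2|\le P,$$
with $g$ standard Gaussian and independent of $\xi^\ell$. Hence $\hat W^\ell q$ is spread. This covers $M^{\ell,-1}z$.

*Step 3: backward vectors.* The vector $\beta^{L-1}/\sqrt N=a/\sqrt N$ is spread by Lemma 4.3.

Fix $\ell\ge1$ and write $\hat W=\hat W^\ell$. Choose orthonormal $q_1,q_2$, determined by the earlier layers, whose span contains $\hat h^\ell(X)$ and $\hat h^\ell(X')$. Let $\Pi$ be the projection onto this span. Let $\mathcal F$ be generated by $\hat W\Pi$ and all other layers, including $a$. All preactivations at $X$ and $X'$ are $\mathcal F$-measurable, and so are $\delta^\ell(X)$ and $\delta^\ell(X')$.

Let $W^\circ$ be an independent copy of $\hat W$. Then $W^*=\hat W\Pi^\perp+W^\circ\Pi$ has the same law as $\hat W$ and is independent of $\mathcal F$. For $Y\in\{X,X'\}$, the vector $(\hat W-W^*)^T\delta^\ell(Y)$ lies in the range of $\Pi$ and has the coordinates
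$$\big\langle a,\;D^{L-1}(Y)\bar M^{L-1,\ell}(Y)(\hat W-W^\circ)q_i\big\rangle,\qquad i=1,2 .$$
The second factor is independent of $a$ and has norm at most $P$. So these coordinates are $O(P\zeta\sqrt N)$, and
$$\beta^{\ell-1}(Y)=\big((W^*)^T\delta^\ell(Y)\big)_{\{1,\dots,N\}}+O(P\zeta\sqrt N).\tag{A.1}$$
The main term is $\sqrt{2/N}\,\|\delta^\ell(Y)\|\,g$, where $g$ is standard Gaussian and independent of $\mathcal F$, hence of $\xi^{\ell-1}$. Thus $\beta^{\ell-1}(X')/\sqrt N$ is spread. By monotonicity, $\delta^k(X')/\sqrt N$ is spread in each layer $k$.

*Step 4: the mixed vectors.* The case $k=\ell$ was just treated. For $k<\ell$, keep the notation of Step 3 and put $\delta=\delta^\ell(X')$. Then $\bar M^{\ell,k}(X)\delta^k(X')/\sqrt N=\hat Wq$, where
$$q=N^{-1/2}\big(A(W^\ell)^T\delta,\,0\big),\qquad A=D^{\ell-1}(X)\bar M^{\ell-1,k}(X)\bar M^{\ell-1,k}(X')^TD^{\ell-1}(X').$$
The matrix $A$ depends only on the earlier layers, and $\|q\|\le P\|\delta\|/\sqrt N\le P$. Let $\Gamma$ be the projection onto the span of $\delta$, and decompose
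$$\hat Wq=\hat W\Pi q+\Gamma\hat W\Pi^\perp q+\Gamma^\perp\hat W\Pi^\perp q .$$

* The first term is a combination of $\hat Wq_1$ and $\hat Wq_2$ with coefficients bounded by $P$. It is spread by Step 2.
* The second term is a multiple of $\delta/\sqrt N$ with coefficient bounded by $P$. It is spread by Step 3.
* For the third term, condition on $\mathcal F$ and $\Gamma\hat W\Pi^\perp$. These determine $q$ and leave the Gaussian block $\Gamma^\perp\hat W\Pi^\perp$ unrevealed. The term therefore has the conditional law of $\sqrt{2/N}\,\|\Pi^\perp q\|(g-\Gamma g)$, with a fresh standard Gaussian $g$. It is spread by Lemma 4.3 and the estimate $\|\Gamma g\|\le\zeta\sqrt N$.

This proves (G3).

*Step 5: (G4).* This is the usual kernel computation [9, 2]. Let $X,X'\in\mathcal X_0$, and let $\rho_\ell$ be the cosine of the angle between $h^\ell(X)$ and $h^\ell(X')$. Put
$$n_\ell=\tfrac2N\operatorname{tr}\big(D^\ell(X)D^\ell(X')\big),\qquad G_\ell=N^{-1}\langle\delta^\ell(X),\delta^\ell(X')\rangle .$$
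Bernstein's inequality, given the earlier layers, yields $\rho_{\ell+1}=f_1(\rho_\ell)+O(\zeta)$ and $n_\ell=f_0(\rho_\ell)+O(\zeta)$. Hence $n_\ell=f_0(f_1^{\circ\ell}(\rho_0))+O(P\sqrt\zeta)$.

Given $\mathcal F$, the main terms in (A.1) for $X$ and $X'$ form independent Gaussian pairs with covariance $2G_\ell$ and variances at most $P$. Bernstein's inequality gives $G_{\ell-1}=n_{\ell-1}G_\ell+O(P\zeta)$, and likewise $G_{L-1}=n_{L-1}/2+O(\zeta)$. Since $0\le f_0\le1$ and $|G_\ell|\le P$, the errors add up to $O(P\sqrt\zeta)$. ∎

## Appendix B. Gradient descent for least squares

*Proof of Corollary 3.4.* Put $\bar\eta=\eta N$ and $S_t=\bar\eta\sum_{s<t}\|r_s\|$. Step $s$ has the coefficient vector $-\bar\eta r_s/\sqrt N$. So the first $t$ steps form a run whose length satisfies
$$S_t\le\varepsilon_t\sqrt N\le\sqrt n\,S_t .$$
Let $H$ be the Gram matrix of the vectors $\partial\Phi_{\theta_0}(x_j)/\sqrt N$. We use Lemma 6.1 with $R=1$. Together with (6.1), it gives
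$$r_{t+1}=r_t-\bar\eta H_tr_t,\qquad\|H_t-H\|\le nP\mu,\qquad\|H\|\le nP,$$
provided that $\mu=(\sigma+\varepsilon_{t+1})^{1/3}+\sqrt\zeta\le1/P$.

The components belonging to $W^0$ contribute to $H$ a matrix with entries $\rho_{ij}\psi_0(\rho_{ij})+O(P\mu)$. By Lemma 4.2 and the Schur product theorem, $H\succeq\Lambda'I$ with $\Lambda'=\Lambda/P$, once $nP\mu$ is small compared with $\Lambda'$. If $\|H_t-H\|\le\Lambda'/4$ and $\bar\eta\|H\|\le1/4$, then
$$(1-2\bar\eta\|H\|)\,\|r_t\|\le\|r_{t+1}\|\le\big(1-\tfrac34\bar\eta\Lambda'\big)\|r_t\|.\tag{B.1}$$
If (B.1) holds at all times before $t$, then $\varepsilon_{t+1}\le2\sqrt n\,\|r_0\|/(\Lambda'\sqrt N)$. For a large exponent in $Q$, this makes $\mu$ as small as required. By induction, (B.1) holds for all $t$. In particular $r_t\to0$, and summation gives
$$\tfrac12\min\Big\{\bar\eta t,\frac1{4\|H\|}\Big\}\|r_0\|\le S_t\le\min\Big\{\bar\eta t,\frac2{\Lambda'}\Big\}\|r_0\|.$$
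So $\varepsilon_t\sqrt N$ and $p_t$ agree up to a fixed power of $2Ln/\Lambda$.

It remains to bound the coherence. Let $c_t=\bar\eta\sum_{s<t}r_s$. By (B.1) and the recursion,
$$\tfrac34\Lambda'S_t\le\|r_0\|-\|r_t\|\le\|r_0-r_t\|\le\|H\|\,\|c_t\|+\tfrac14\Lambda'S_t .$$
Hence
$$\gamma_t\ge\frac{\Lambda\|c_t\|^2}{nS_t^2}\ge\frac{\Lambda\Lambda'^2}{4n\|H\|^2},$$
which is at least a fixed negative power of $2Ln/\Lambda$. Theorems 3.2 and 3.3 now give both assertions. ∎
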